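# STEFFENSEN-BASED METHODS FOR RANDOMLY TILTED STRONGLY CONVEX PROBLEMS: RAPID CONVERGENCE IN ALL DIMENSIONS WITHOUT A CONTINUOUS HESSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steffensen-based and quasi-Newton methods do not evaluate the Hessian, but their convergence rates rest on its regularity. In this paper, that regularity is replaced by a Gaussian linear perturbation of standard deviation $\sigma$. The objective is any strongly convex function of $n$ variables with Lipschitz gradient and condition number $\kappa$. The parameters are known, arithmetic is exact, and the gradient norm is to be reduced from $\sigma$ to $\sigma e^{-\ell}$, $\ell\ge2$. Two randomized methods are analyzed. The first uses six gradients per iteration and, with probability at least $1-\delta$, has the rate $(P/(\delta k))^{k/2}$, where $P=O(\kappa^7n\ln^2(3n\kappa\ell))$. The second uses $O(\ell/\ln\ell)$ gradients on average, plus a polynomial in $n$ and $\ln\kappa$. For $\kappa\ge4$, every method needs $\Omega(\ell/\ln(2+\ell/n))$ evaluations on average for some function. For fixed $\kappa\ge4$, this determines the complexity jointly in dimension and accuracy, except for a factor of order $\ln\ln n$ in the range $n<\ell<n\ln^3(3n)$.

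**Mathematics Subject Classification.** 65K05, 90C25, 90C53, 90C60.

**Keywords.** Unconstrained optimization, Steffensen's method, superlinear convergence, smoothed analysis, oracle complexity.

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)-v^tx\qquad\text{s.t. }x\in\mathbb R^n, \tag{1.1}$$

where $f$ is $\mu$-strongly convex and $\nabla f$ is $M$-Lipschitz. Write $\kappa=M/\mu$ and $g=\nabla f-v$, and let $x^*$ be the minimizer. A point with $\|g(x)\|\le\varepsilon$ is wanted.

Steffensen's method replaces the Hessian in Newton's formula by differences of $g$ over steps comparable with $\|g\|$ [17]. Afzalinejad [1] gave two optimization methods of this type and proved their local quadratic convergence for $f\in C^3$. Quasi-Newton methods need fewer gradients per iteration. Explicit rates of the form $(P/k)^{k/2}$ are known for them [10, 20], and faster rates are available with Hessian-vector products [11]. These rates assume a Lipschitz Hessian or a form of self-concordance. The nonsmooth Newton method [19] assumes semismoothness instead.

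Some additional assumption is unavoidable. For $\kappa\ge2$ and small $\varepsilon$, the worst-case number of gradients needed for (1.1) is of order

$$\min\{n,\sqrt\kappa\}\,\ln(1/\varepsilon), \tag{1.2}$$

even for randomized methods (see [13], and [16] for bounds uniform in the dimension).

Here nothing further is assumed about $f$. Instead, in the spirit of smoothed analysis [21], $f$ is fixed arbitrarily and then the tilt $v$ is drawn from $\mathcal N(0,\sigma^2I)$. Standard methods reach $\|g\|\le\sigma$ at a cost that is logarithmic in $1/\sigma$ and independent of $\varepsilon$. We count the evaluations after that point, in terms of $\ell=\ln(\sigma/\varepsilon)\ge2$. The numbers $\mu,M,\sigma,\varepsilon$ are given and arithmetic is exact. Three results are proved.

- A method with six gradients per iteration has the rate $(P/(\delta k))^{k/2}$ with probability at least $1-\delta$, where $P=O(\kappa^7n\ln^2(3n\kappa\ell))$ (Theorem 2.3). For fixed $\kappa$ and $\delta$, superlinear convergence thus starts after a number of iterations nearly linear in $n$.
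- A second method needs $O(\ell/\ln\ell+n^{11}\ln^5(3n\kappa))$ gradients on average (Theorem 2.4). In contrast with (1.2), dimension and conditioning enter only through an additive term, which is polylogarithmic in $\kappa$.
- Already for $\kappa=4$, every method needs $\Omega(\ell/\ln(2+\ell/n))$ evaluations on average for some $f$, even if it receives derivatives of all orders (Theorem 4.1). For fixed $\kappa\ge4$, the first method attains this bound when $\ell\le n$ or $\ell\ge n\ln^3(3n)$, and is within a factor of order $\ln\ln n$ otherwise (Corollary 4.2).

Cortild and Cartis [4] study smoothed complexity under Wishart perturbations, which can restore linear convergence on degenerate problems. A tilt leaves the Hessian unchanged. Average-case zero finding for smooth random functions of one variable is treated in [15].

The closest analytic result is Dorronsoro's theorem [6]: a Lipschitz map is nearly affine at most points and scales. Its dependence on the dimension was studied through the heat flow by Hytönen and Naor [9]. For fixed $n$ and $\kappa$, such estimates suggest eventual superlinear convergence. However, the Jacobian of $v\mapsto x^*$ can vary by a factor $\kappa^n$, so a direct change of variables gives exponential constants. We avoid this by following a martingale of averaged inverse Hessians, along a Gaussian filtration of the kind used in stochastic localization [7].

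Several other tools are borrowed. They are the Gaussian rotation argument of Maurey and Pisier [18], Gaussian smoothing [14], the Frobenius potential for Broyden's update [2], dyadic representations of a moving target [22], frozen Hessians [5], repeated halving of a regularization parameter [12], and chain arguments for lower bounds [3].

Section 2 develops the two methods, and Section 3 comments on their use. Section 4 constructs the test functions that give the lower bound. Section 5 concludes.

## 2. Two methods for tilted problems

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$.

Replacing the objective $F(x)$ by $\mu\sigma^{-2}F(\sigma x/\mu)$, we assume in this section that

$$\mu=\sigma=1,\qquad M=\kappa,\qquad \varepsilon=e^{-\ell},\qquad \ell\ge2.$$

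Then $\|x-x^*\|\le\|g(x)\|\le\kappa\|x-x^*\|$. The starting point satisfies $\|g(x_0)\|\le1$ and may be any measurable function of $v$. Put $\Lambda=\ln(3n\kappa\ell)$.

Both methods use the two-point average

$$\bar g(x;S)=\tfrac12\big(g(x+S\zeta)+g(x-S\zeta)\big),$$

where $S$ is a matrix and a new standard Gaussian vector $\zeta$ is drawn at each call.

### 2.1. A substitute for the Hessian

The map $X=(\nabla f)^{-1}$ is the gradient of the conjugate of $f$. It is 1-Lipschitz, $x^*=X(v)$, and almost everywhere its Jacobian is symmetric with $\kappa^{-1}I\preceq DX\preceq I$.

Fix $Q\ge2$ and put $R_i=Q^{-i}$. On an enlarged probability space, write $v=\lim v_i$, where $v_0=0$ and the increments $v_{i+1}-v_i\sim\mathcal N(0,(R_i^2-R_{i+1}^2)I)$ are independent. Let $\mathcal F_i$ be generated by $v_0,\dots,v_i$. All vectors $\zeta$ are independent of $\mathcal F_\infty$. The $v_i$ occur only in the proofs.

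Let $X_i$ be the convolution of $X$ with $\mathcal N(0,R_i^2I)$. Define

$$N_i=DX_i(v_i)=\mathbb E[DX(v)\mid\mathcal F_i],\qquad A_i=N_i^{-1},\qquad E_i(z)=g(x^*+z)-A_iz.$$

Thus $I\preceq A_i\preceq\kappa I$, and $E_i$ is the error made in using $A_i$ as a Hessian. Since $(N_i)$ is a martingale, its increments are orthogonal, and

$$\sum_{i\ge0}\mathbb E\|N_{i+1}-N_i\|_F^2\le n. \tag{2.1}$$

For $i<i'$, put $\varphi(i,i')=\mathbb E[\ln\det N_i-\ln\det N_{i'}]$. This is nonnegative by Jensen's inequality, and it is additive over consecutive intervals. Moreover,

$$\sum_{i\ge0}\varphi(i,i+1)\le n\ln\kappa. \tag{2.2}$$

**Lemma 2.1.** *Let $i<i'$, and let $S$ be a symmetric $\mathcal F_i$-measurable matrix with $\|S\|\le s$, where $s$ is a constant. Then*

$$X(v+S\zeta)-X(v)-N_iS\zeta=Y+Y',$$

*where $\mathbb E\|Y'\|^2\le n(4R_{i'}+2s^2/R_i)^2$ and*

$$\mathbb E\,\Psi(Y)\le\mathbb E\,\Psi\big((N_{i'}-N_i)S\zeta\big)$$

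*for every nonnegative convex function $\Psi$, which may depend measurably on $\mathcal F_i$.*

*Proof.* Put $\rho=(R_i^2-R_{i'}^2)^{1/2}\ge R_i/2$ and $\xi=(v_{i'}-v_i)/\rho$. Consider the path

$$\gamma(t)=v_i+\rho\big(\cos(tS/\rho)\,\xi+\sin(tS/\rho)\,\zeta\big),$$

whose derivative is $\gamma'(t)=S(-\sin(tS/\rho)\,\xi+\cos(tS/\rho)\,\zeta)$. The Gaussian pair $(\xi,\zeta)$ is rotation invariant. Hence, given $\mathcal F_i$, the pair $(\gamma(t),\gamma'(t))$ has the law of $(v_{i'},S\zeta)$ for every $t$. Define

$$Y=X_{i'}(\gamma(1))-X_{i'}(\gamma(0))-N_i(\gamma(1)-\gamma(0))=\int_0^1\big(DX_{i'}(\gamma(t))-N_i\big)\gamma'(t)\,dt.$$

Jensen's inequality in $t$ gives the assertion about $\Psi$.

Now $\gamma(0)=v_{i'}$. Put $a=\gamma(1)-v_{i'}-S\zeta$. Since $(\cos\theta-1)^2+(\sin\theta-\theta)^2\le\theta^4/4$, we have $\mathbb E\|a\|^2\le ns^4/R_i^2$. Also $\|X-X_{i'}\|\le\sqrt nR_{i'}$ everywhere. Therefore

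$$\|Y'\|\le2\|v-v_{i'}\|+2\sqrt nR_{i'}+2\|a\|.$$

Taking $L^2$ norms finishes the proof. □

The next lemma transfers this estimate from $X$ to $g$. In part (b), $\kappa$ appears explicitly only in the remainder term.

**Lemma 2.2.** *Let $i<i'$, $r>0$ and $\omega=R_{i'}/r+\kappa^2r/R_i$.*

(a) *We have*

$$\mathbb E\|E_i(r\zeta)\|^2\le C\kappa^4r^2\big(\mathbb E\|N_{i'}-N_i\|_F^2+n\omega^2\big).$$

(b) *If $\Sigma$ is $\mathcal F_i$-measurable, $0\preceq\Sigma\preceq2r^2N_i$, and $0<\eta\le1$, then*

$$\mathbb P\big(\|N_i^{1/2}E_i(\Sigma^{1/2}\zeta)\|>\eta r\big)\le Cn^2\eta^{-2}\big(\varphi(i,i')+\kappa n\omega^2\big).$$

*Proof.* (a) Since $g(X(v+w))=w$ for every $w$,

$$\|E_i(r\zeta)\|\le\kappa\|X(v+rA_i\zeta)-X(v)-r\zeta\|.$$

Apply Lemma 2.1 with $S=rA_i$, $s=\kappa r$ and $\Psi=\|\cdot\|^2$.

(b) Write $A=A_i$, $N=N_i$, $z=\Sigma^{1/2}\zeta$ and $h=\eta r/(24n)$. With a further independent standard Gaussian vector $\zeta'$, put

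$$z'=z+hN^{1/2}\zeta',\qquad \Delta=A^{1/2}\big(X(v+Az')-x^*-z'\big).$$

Given $\mathcal F_\infty$, the vector $Az'$ is centered Gaussian with covariance $S^2=A\Sigma A+h^2A\preceq4r^2A$. Lemma 2.1 applies with $s^2=4\kappa r^2$ and gives $\Delta=A^{1/2}(Y+Y')$.

Let $\psi(t)=\sqrt{1+t^2}-1$. This function is convex in $t$, and is concave and subadditive as a function of $t^2$. Comparing derivatives gives $\psi(t)\le\sqrt2\,(t-\ln(1+t))$ for $t>-1$.

The symmetric matrix $T=A^{1/2}(N_{i'}-N)A^{1/2}$ has eigenvalues greater than $-1$, and $\mathbb E\operatorname{tr}T=0$. The covariance of $N^{1/2}S\zeta$ is at most $4r^2I$. Hence

$$\mathbb E\,\psi\Big(\frac{\|A^{1/2}Y\|}{2r}\Big)\le\mathbb E\,\psi(\|T\|_F)\le\sqrt2\,\mathbb E[\operatorname{tr}T-\ln\det(I+T)]=\sqrt2\,\varphi(i,i').$$

We also have $\mathbb E\|A^{1/2}Y'\|^2\le C\kappa nr^2\omega^2$, and $\psi(t)\ge t^2/3$ on $[0,1]$. Markov's inequality gives

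$$\mathbb P(\|\Delta\|>h/2)\le C(r/h)^2\big(\varphi(i,i')+\kappa n\omega^2\big). \tag{2.3}$$

Put $d=N^{1/2}E_i(z)$. Monotonicity of $g$ between the points $x^*+z$ and $X(v+Az')$ reads

$$(d-h\zeta')^t(h\zeta'+\Delta)\le0.$$

Suppose that $d^t\zeta'\ge\|d\|$, $\|\zeta'\|^2\le10n$ and $\|\Delta\|\le h/2$. Then $h\|d\|/2\le12nh^2$, that is, $\|d\|\le\eta r$. Since $\zeta'$ is independent of $d$, the first two conditions hold with probability at least $0.15-0.1=1/20$ given $d$. Consequently

$$\mathbb P(\|d\|>\eta r)\le20\,\mathbb P(\|\Delta\|>h/2),$$

and (2.3) proves (b). □

### 2.2. Method I: One Steffensen difference per iteration

The relevant matrix $A_i$ changes as the iterates approach $x^*$. It is followed by a sum of Broyden matrices, which are erased at different frequencies.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $p=\lceil\log_2J\rceil$. Start with $B^{(0)}=\dots=B^{(p)}=0$. While $\|g(x_k)\|>\varepsilon$, perform the following steps.

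1. Determine $j_k\in\{0,\dots,J-1\}$ such that $h=2^{-j_k}$ satisfies $h/2<\|g(x_k)\|\le h$. Put $r=h\sqrt\Lambda$.
2. If $k\ge1$, reset $B^{(m)}=0$ for each $m$ with $\lfloor j_k/2^m\rfloor\ne\lfloor j_{k-1}/2^m\rfloor$. Put $B=\sum_mB^{(m)}$.
3. Compute $\bar g_k=\bar g(x_k;rI)$. If $B$ is nonsingular, put $s=-B^{-1}\bar g_k$ and choose a unit vector $d$ with $s=\|s\|d$. Otherwise put $s=0$ and choose a unit vector $d\in\ker B$.
4. Compute
$$w=\frac{\bar g(x_k+hd;rI)-\bar g_k}{h}-Bd,$$
and add $wd^t/(p+1)$ to every $B^{(m)}$.
5. Let $x_{k+1}$ be whichever of $x_k+s$ and $x_k-g(x_k)/\kappa$ has the smaller gradient norm.

An iteration uses six gradients. Let $K$ be the number of iterations, and put $q_k=\|g(x_{k+1})\|/\|g(x_k)\|$.

**Theorem 2.3.** *Method I stops after $K\le\lceil\kappa\ell\rceil$ iterations for every $v$. With $P=C\kappa^7n\Lambda^2$, it satisfies*

$$\mathbb E\sum_{k<K}q_k^2\le P. \tag{2.4}$$

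*Consequently, for $0<\delta<1$, with probability at least $1-\delta$,*

$$\|g(x_k)\|\le\Big(\frac P{\delta k}\Big)^{k/2}\|g(x_0)\|\qquad\text{for all }1\le k\le K. \tag{2.5}$$

*For every $u>1$,*

$$\mathbb EK\le1+uP+2\ell/\ln u. \tag{2.6}$$

*Proof.* The map $x\mapsto x-g(x)/\kappa$ is $(1-1/\kappa)$-Lipschitz. Applying this to $x_k$ and its image gives $q_k\le1-1/\kappa$. Hence $K\le\lceil\kappa\ell\rceil$, the sequence $j_k$ is nondecreasing, and it takes each value at most $2\kappa$ times.

*Comparison matrices.* Take $Q=(3n\kappa\ell)^2$, and put $r(j)=2^{-j}\sqrt\Lambda$ for $0\le j<J$. If $r(j)\le R_1$, define $i(j)$ by

$$R_{i(j)+2}<r(j)\le R_{i(j)+1}.$$

Otherwise put $i(j)=0$. The function $i(j)$ is deterministic and nondecreasing, and takes each value at most $C\Lambda$ times. Set

$$H_j=A_{i(j)},\qquad \Omega_j^2=r(j)^{-2}\,\mathbb E\big[\|E_{i(j)}(r(j)\zeta)\|^2\mid\mathcal F_\infty\big].$$

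The bound $\|E_i(z)\|\le2\kappa\|z\|$ gives $\Omega_j^2\le4\kappa^2n$. We use this for the at most $C\Lambda$ indices with $r(j)>R_1$. For the others, use Lemma 2.2(a) with $i'=i(j)+3$. There $\omega\le2\kappa^2/Q$, so $n\omega^2\le1/\ell$. By (2.1) and $J\le2\ell$,

$$\sum_{j<J}\mathbb E\,\Omega_j^2\le C\kappa^4n\Lambda. \tag{2.7}$$

*Sampling errors.* In iteration $k$, write $j=j_k$ and $i=i(j)$. Define $\nu_k$ and $\nu_k'$ by

$$\bar g_k=H_j(x_k-x^*)+h\nu_k,\qquad \bar g(x_k+hd;rI)=H_j(x_k+hd-x^*)+h\nu_k'.$$

Each of these errors has the form

$$\frac{E_i(r(a+\zeta))+E_i(r(a-\zeta))}{2h},$$

where $\|a\|\le2/\sqrt\Lambda$ and $a$ is determined before $\zeta$ is drawn. Condition on $\mathcal F_\infty$ and all earlier draws. Then

$$\mathbb E_\zeta\|E_i(r(a+\zeta))\|^2=\mathbb E_\zeta\Big[\|E_i(r\zeta)\|^2e^{a^t\zeta-\|a\|^2/2}\Big].$$

The event $a^t\zeta\le6$ contributes at most $e^6r^2\Omega_j^2$. By Hölder's inequality, its complement contributes at most

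$$4\kappa^2r^2(\mathbb E\|\zeta\|^4)^{1/2}(\mathbb Ee^{4a^t\zeta})^{1/4}\,\mathbb P(a^t\zeta>6)^{1/4}\le C\kappa^2r^2ne^{-\Lambda}\le C\kappa r^2/\ell.$$

The conditional mean square of each error is therefore at most $C\Lambda(\Omega_j^2+\kappa/\ell)$. Each $j$ occurs at most $2\kappa$ times, so (2.7) gives

$$\mathbb E\sum_{k<K}\big(\|\nu_k\|^2+\|\nu_k'\|^2\big)\le C\kappa^5n\Lambda^2. \tag{2.8}$$

*Matrix errors.* Put $[j]_m=2^m\lfloor j/2^m\rfloor$, and write

$$H_j=\sum_{m=0}^pD_j^{(m)},\qquad D_j^{(p)}=H_0,\qquad D_j^{(m)}=H_{[j]_m}-H_{[j]_{m+1}}\quad(m<p).$$

As a function of $j$, the matrix $D_j^{(m)}$ is constant on dyadic blocks of length $2^m$. Let $V$ be the sum of $\|D_j^{(m)}\|_F^2$ over all $m$, with one term for each block.

For fixed $m<p$, the nonzero matrices in this sum are increments of $H$ over nonoverlapping deterministic intervals. Since $\|A_i-A_{i'}\|_F\le\kappa^2\|N_i-N_{i'}\|_F$, inequality (2.1) gives

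$$\mathbb EV\le(p+1)\kappa^4n. \tag{2.9}$$

Consider the potential $\Phi=\sum_m\|B^{(m)}-D_{j_k}^{(m)}\|_F^2$. Each block is entered at most once, and its matrix $B^{(m)}$ is zero on entry. Hence the initial value of $\Phi$ and all increases caused by Steps 1 and 2 add up to at most $V$.

Put $\beta_k=(B-H_{j_k})d$, so that $w=\nu_k'-\nu_k-\beta_k$. Step 4 changes $\Phi$ by

$$\frac{2\beta_k^tw+\|w\|^2}{p+1}=\frac{\|\nu_k'-\nu_k\|^2-\|\beta_k\|^2}{p+1}.$$

As $\Phi\ge0$, it follows that

$$\sum_{k<K}\|\beta_k\|^2\le(p+1)V+\sum_{k<K}\|\nu_k'-\nu_k\|^2. \tag{2.10}$$

*Progress.* Suppose that $\|\beta_k\|\le1/2$. Then $B$ is nonsingular, since otherwise $\|\beta_k\|=\|H_{j_k}d\|\ge1$. From $Bs=-\bar g_k$ we get

$$H_{j_k}(x_k+s-x^*)=-h\nu_k-\|s\|\beta_k.$$

Using $H_{j_k}\succeq I$ and $\|s\|\le\|x_k+s-x^*\|+h$, we obtain

$$\|x_k+s-x^*\|\le2h(\|\nu_k\|+\|\beta_k\|).$$

Thus $q_k\le4\kappa(\|\nu_k\|+\|\beta_k\|)$. This also holds when $\|\beta_k\|>1/2$, because $q_k\le1$. Now (2.8)–(2.10) and $p+1\le C\Lambda$ give (2.4).

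Markov's inequality and the arithmetic-geometric mean inequality give (2.5). Finally, at most $u\sum_kq_k^2$ iterations have $q_k^2\ge1/u$. Apart from the last iteration, at most $2\ell/\ln u$ have $q_k^2<1/u$. This proves (2.6). □

### 2.3. Method II: Steffensen differences in a computed metric

To remove the powers of $\kappa$, each difference matrix is used to select the steps for the next one, as in Method A of [1]. The final matrix is then kept for many steps.

The safeguard is the center-of-gravity method [13], in the following form. Suppose that $\|g(x)\|\le\tau$, and start with the ball of radius $2\tau$ about $x$. Evaluate $g$ at the centroid $y$ of the current body. Stop if $\|g(y)\|\le\tau/Q$, and otherwise intersect the body with $\{z:g(y)^t(z-y)\le0\}$.

Since $g(y)^t(y-x^*)\ge\|g(y)\|^2/\kappa$, every cut preserves the ball of radius $\tau/(\kappa Q)$ about $x^*$. By Grünbaum's theorem [8], a cut through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume. The safeguard therefore stops within $Cn\ln(2\kappa Q)$ evaluations.

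Put

$$\theta=\frac1{3n\ell^{1/30}},\qquad b=\lceil4n\Lambda\rceil,\qquad Q=\theta^{-b/2}.$$

Then $Q\ge(3n\kappa\ell)^2$ and $\ln Q\le Cn\Lambda^2$. The method has $K=\lceil\ell/\ln Q\rceil\le\ell$ cycles. Cycle $k\ge0$ receives a point $x_k$ with $\|g(x_k)\|\le\tau=Q^{-k}$. It uses the radii $r_t=n\sqrt\kappa\,\tau\theta^t$ and the step $h=r_0/\sqrt n$.

1. Set $B=0$. Let $\lambda$ run through $4n\kappa,2n\kappa,n\kappa,\dots$, ending with the first value at most 1. For each $\lambda$, put $U=(B+\lambda I)^{-1/2}$, draw $y=x_k+r_0U\zeta$, and define $L$ by
$$LUe_m=\frac{g(y+hUe_m)-g(y)}h,\qquad m=1,\dots,n,$$
where $e_m$ is the $m$th coordinate vector. Replace $B$ by $(L+L^t)/2$.
2. Put $z_0=x_k$ and
$$z_{t+1}=z_t-B^{-1}\bar g(z_t;r_tB^{-1/2}),\qquad t=0,\dots,b-1.$$
3. If $\|g(z_b)\|\le\tau/Q$, take $x_{k+1}=z_b$. Otherwise obtain $x_{k+1}$ by the safeguard, started at $x_k$.

If a matrix whose inverse square root is required is not positive definite, the cycle passes directly to the safeguard.

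**Theorem 2.4.** *For every $v$, Method II returns a point with $\|g\|\le\varepsilon$. Its expected number of gradient evaluations is at most*

$$C\Big(\frac{\ell}{\ln\ell}+n^{11}\ln^5(3n\kappa)\Big).$$

*Proof.* The first assertion follows from Step 3. For the second, we bound the probability that a cycle $k\ge2$ calls the safeguard. Put

$$i=k-2,\qquad i'=k+3,\qquad A=A_i,\qquad \eta=\frac\theta{10n}\le\frac1{30n^2}.$$

Each evaluation point $y$ of Steps 1 and 2 has an associated radius $r$, which is $r_0$ in Step 1 and $r_t$ in Step 2. Call the point *good* if

$$\|A^{-1/2}E_i(y-x^*)\|\le\eta r.$$

All these radii lie in $[\tau Q^{-2},\tau Q^{1/2}]$. The quantity $\omega$ of Lemma 2.2 therefore satisfies $\omega\le2Q^{-1/2}$, and $\kappa n\omega^2\le1/\ell$.

We need one comparison of Gaussian measures:

$$\|\Gamma-I\|\le\frac1{2n},\quad\|a\|^2\le\frac{12}n\quad\Longrightarrow\quad\mathcal N(a,\Gamma)\le C\,\mathcal N\big(0,(1+\tfrac1n)I\big). \tag{2.11}$$

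Indeed, with $\Gamma_0=(1+1/n)I$, the maximum of the ratio of densities is

$$(\det\Gamma_0/\det\Gamma)^{1/2}\exp\big(\tfrac12a^t(\Gamma_0-\Gamma)^{-1}a\big)\le\sqrt{2e}\,e^{12}.$$

*Analysis of Step 1.* Write $W=A+\lambda I$. We claim that, as long as all points of the earlier passes are good, each pass begins with

$$\|W^{-1/2}(B-A)W^{-1/2}\|\le\frac1{4n}. \tag{2.12}$$

This holds for $B=0$ and $\lambda=4n\kappa$. Assume it for the current pass, so that $B+\lambda I$ is positive definite.

Condition on $\mathcal F_\infty$ and the earlier draws, and let $y'$ be any of the $n+1$ new points. The vector $W^{1/2}(y'-x^*)/r_0$ is Gaussian. Its covariance $W^{1/2}U^2W^{1/2}$ is within $1/(3n)$ of $I$. Since $\|W\|\le5n\kappa$ and $\|x_k-x^*\|\le\tau$, its mean has norm at most

$$\sqrt{5/n}+\sqrt{4/(3n)}<\sqrt{12/n}.$$

By (2.11), the conditional law of $y'-x^*$ is at most $C\,\mathcal N(0,\Sigma)$, where $\Sigma=(1+1/n)r_0^2W^{-1}$. This matrix is $\mathcal F_i$-measurable and satisfies $\Sigma\preceq2r_0^2N_i$. By Lemma 2.2(b), the probability that the earlier passes are good but $y'$ is not good is at most

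$$Cn^2\eta^{-2}\big(\varphi(k-2,k+3)+1/\ell\big). \tag{2.13}$$

If all $n+1$ points are good, every column of $A^{-1/2}(L-A)U$ has norm at most $2\eta\sqrt n$. Since $W\succeq A$ and $\|U^{-1}W^{-1/2}\|^2\le5/4$,

$$\|W^{-1/2}(L-A)W^{-1/2}\|\le3n\eta.$$

Symmetrization preserves this bound, and halving $\lambda$ at most doubles it. As $6n\eta\le1/(4n)$, the claim (2.12) follows.

In the last pass $W\preceq2A$. Hence, if all points of Step 1 are good, the final matrix satisfies

$$\|F\|\le6n\eta\le\frac1{4n},\qquad\text{where }F=A^{-1/2}(B-A)A^{-1/2}.$$

*Analysis of Step 2.* Put $d_t=A^{1/2}(z_t-x^*)$. We claim that $\|d_t\|\le r_t/\sqrt n$ as long as all earlier points of the cycle are good. Initially $\|d_0\|\le\sqrt\kappa\,\tau=r_0/n$.

Assume the claim for $t$. For either new point $y'$, the vector $A^{1/2}(y'-x^*)/r_t$ has conditional law $\mathcal N(d_t/r_t,(I+F)^{-1})$. Thus (2.11) applies, and the bound (2.13) holds for these points too. If both are good, then

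$$d_{t+1}=(I+F)^{-1}(Fd_t-\nu)\qquad\text{with }\|\nu\|\le\eta r_t.$$

Therefore

$$\|d_{t+1}\|\le\tfrac43(6\sqrt n+1)\eta r_t\le10\sqrt n\,\eta r_t=r_{t+1}/\sqrt n,$$

which proves the claim. If all points of the cycle are good, then

$$\|g(z_b)\|\le\kappa r_b/\sqrt n=\kappa^{3/2}\sqrt n\,\tau Q^{-2}\le\tau/Q,$$

and the safeguard is not called.

*Total cost.* Apart from the safeguard, a cycle uses at most $Cb$ gradients. Over all cycles these number at most

$$CbK\le Cb+\frac{C\ell}{\ln(1/\theta)}\le Cb+\frac{C\ell}{\ln\ell}.$$

Sum (2.13) over all points and all cycles $k\ge2$, and use (2.2). The expected number of calls of the safeguard, including cycles 0 and 1, is at most

$$2+Cbn^2\eta^{-2}(5n\ln\kappa+1)\le Cn^8\Lambda^2\ell^{1/15}.$$

Each call costs at most $Cn^2\Lambda^2$ gradients. With $\Lambda_0=\ln(3n\kappa)$, their expected cost and the term $Cb$ are together at most

$$Cn^{10}\Lambda^4\ell^{1/15}\le Cn^{10}\Lambda_0^4\,\ell^{1/12}\le C\big(n^{11}\Lambda_0^5+\ell^{11/12}\big).$$

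The last step is Young's inequality with exponents $11/10$ and $11$. Since $\ell^{11/12}\le C\ell/\ln\ell$, the theorem follows. □

## 3. Some practical remarks

The original units are used from here on.

(1) The assumption $\|g(x_0)\|\le\sigma$ is easy to meet. From any $x$ with $\|g(x)\|>\sigma$, gradient descent reaches it in $\lceil\kappa\ln(\|g(x)\|/\sigma)\rceil$ steps. The safeguard of Section 2.3 reaches it in $Cn\ln(2\kappa\|g(x)\|/\sigma)$ evaluations. Adding these terms makes Theorems 2.3 and 2.4 global.

(2) In Method I, each rank-one correction enters $B$ once and is removed in at most $p$ pieces. By updating a QR factorization, the amortized work per iteration is $O(n^2\ln\ell)$. In Method II, the ellipsoid method can replace the computation of centroids, at the price of a factor $O(n)$ in the evaluations made by the safeguard.

(3) Newton's method with exact second derivatives has no comparable guarantee. Let $n=1$ and $f'(x)=3x+u(x)$, where $u$ is a zigzag function with slopes $\pm1$ and $|u|\le\varepsilon/40$. The right second derivative equals 2 or 4. For every $v$, a Newton step from a point with $|g(x)|\ge\varepsilon$ gives

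$$|g(x^+)|\ge|g(x)|/4-\varepsilon/20\ge|g(x)|/5.$$

Starting from $|g(x_0)|=\sigma$, at least $\ell/\ln5$ steps are needed. Both methods above need $O(\ell/\ln\ell)$ evaluations on average for this function.

(4) The gain occurs at accuracies finer than the perturbation. Adding a tilt to a given problem therefore does not overcome (1.2) for that problem. The constants and the powers $\kappa^7$ and $n^{11}$ have not been optimized, and no claim is made about performance in floating-point arithmetic.

## 4. Examination on hard test functions

Instead of numerical experiments, this section gives test functions on which every method is slow. A method may be randomized, may know $v$, and receives the value and all derivatives of $f$ at each query point. Its rules are measurable, and its output counts as a query.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $\sigma>0$, $\ell\ge2$ and every method, there is $f\in C^\infty(\mathbb R^n)$ with $2I\preceq\nabla^2f\preceq8I$ such that, with probability at least $1/2$, none of the first*

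$$N=\Big\lfloor\frac{c\,\ell}{\ln(2+\ell/n)}\Big\rfloor$$

*query points satisfies $\|g\|\le\sigma e^{-\ell}$. The method may be supplied with a certain starting point satisfying $\|g(x_0)\|\le\sigma$.*

*Proof.* Assume $N\ge1$ and put $J=2N+1$. In this proof, subscripts on vectors denote coordinates and are read modulo $n$.

*The functions.* Define the symmetric matrix $H$ by

$$x^tHx=\sum_{i=1}^n\big(3x_i^2+(x_i-x_{i+1})^2\big),$$

so that $3I\preceq H\preceq7I$. Fix a smooth function $\chi$, compactly supported in $(-2,2)$, with $\chi(t)=t$ on $[-1,1]$. Put

$$c_0=\sup_t\sum_{m\in\mathbb Z}\big(|\chi'(t-m)|+|\chi''(t-m)|\big)\ge1,$$

$$\beta=\frac1{2c_0\lceil J/n\rceil},\qquad \rho=\frac\beta{720},\qquad r_j=\sigma\rho^j.$$

For small $c$ we have $J\le\ell$ and $J\ln(1/\rho)\le CN\ln(2+\ell/n)\le\ell$. Hence $r_J\ge\varepsilon$.

With independent coefficients $\xi_{j,m}$ uniform on $[-1,1]$, let

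$$f(x)=\tfrac12x^tHx+\beta\sum_{j=1}^Jr_j^2\sum_{m\in\mathbb Z}\xi_{j,m}\,\chi(x_j/r_j-m).$$

The $j$th summand is called level $j$. Each coordinate carries at most $\lceil J/n\rceil$ levels. Thus $\nabla^2f-H$ is diagonal with entries in $[-1/2,1/2]$, and the same holds when some levels are omitted.

Fix $v$ and the random choices of the method. Let $x^{(j)}$ minimize the tilted function with only the first $j$ levels, so that $x^{(J)}=x^*$. The gradient of level $j$ has norm at most $c_0\beta r_j\le r_j/2$. In particular, $x^{(0)}=H^{-1}v$ satisfies $\|g(x^{(0)})\|\le\sigma$. This is the supplied starting point.

By strong convexity, $\|x^{(j')}-x^{(j-1)}\|\le r_j/2$ for $j'\ge j-1$. Let $m_j$ be the integer nearest to $x^{(j-1)}_j/r_j$, with a fixed rule for ties. It depends only on the levels below $j$, and

$$|x^{(j')}_j/r_j-m_j|\le1\qquad(j'\ge j-1). \tag{4.1}$$

Call $\xi_{j,m_j}$ the *key* of level $j$. A query $y$ *reveals* the coefficients $\xi_{j,m}$ with $|y_j/r_j-m|\le2$. Its answer depends on no other coefficients. The query *reaches* level $j$ if it reveals that level's key, which implies

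$$|y_j-x_j^{(j-1)}|\le\tfrac52r_j. \tag{4.2}$$

If $\|g(y)\|\le\varepsilon$, then $\|y-x^*\|\le r_J/2$, so $y$ reaches level $J$ by (4.1).

*Influence of a key.* Let $j<j'$. Change the key of level $j$ by $t$, keeping it in $[-1,1]$, and leave all other coefficients fixed. Let $\Delta$ be the resulting change in $x^{(j'-1)}$. By (4.1), both minimizers lie where the corresponding $\chi'$ equals 1. Hence

$$(H+D)\Delta=-\beta r_jt\,e_j,$$

with $D$ diagonal and $\|D\|\le1/2$.

The matrix $Z=6I-H-D$ has nonnegative entries, satisfies $Z_{i+1,i}\ge1$ for all $i$, and has norm at most 4. The series $(H+D)^{-1}=\sum_{q\ge0}6^{-q-1}Z^q$ therefore gives

$$|\Delta_{j'}|\ge6^{-(j'-j)-1}\beta r_j|t|.$$

Now fix a query $y$ and all coefficients except this key. By (4.2), the probability that $y$ reaches level $j'$ is at most

$$\frac{15}\beta(6\rho)^{j'-j}\le8^{-(j'-j)}. \tag{4.3}$$

*Counting progress.* Let $M_k$ be the highest level reached by the first $k$ queries, or 0 if there is none. Fix integers $0=a_0\le a_1\le\dots\le a_N=J$.

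Let $\mathcal G_k$ be generated by all coefficients of levels at most $a_k$, together with those revealed by the first $k$ queries. Each query is determined by coefficients already exposed. Thus, given $\mathcal G_k$, the remaining coefficients are still independent and uniform.

Whenever $d=a_k-a_{k-1}\ge2$, consider the event that the first $k-1$ queries do not reach level $a_{k-1}+1$ and query $k$ reaches level $a_k$. This event belongs to $\mathcal G_k$. Query $k$ and the position of the key of level $a_{k-1}+1$ are $\mathcal G_{k-1}$-measurable. By (4.3), the event has conditional probability at most $8^{1-d}$ given $\mathcal G_{k-1}$.

All these events occur if $M_k=a_k$ for every $k$. Put $\pi(0)=1$ and $\pi(d)=8^{1-d}$ for $d\ge1$. Successive conditioning gives

$$\mathbb P(M_k=a_k\text{ for all }k)\le\prod_{k=1}^N\pi(a_k-a_{k-1}).$$

Since $\sum_{d\ge0}2^d\pi(d)=11/3<4$, summing over all sequences yields

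$$\mathbb P(M_N=J)\le2^{-J}4^N=\tfrac12.$$

Finally, average over $v$ and the random choices of the method. Some fixed array of coefficients then gives success probability at most $1/2$. □

Let $T(n,\kappa,\ell)$ be the least expected number of gradient evaluations that a randomized method can guarantee for (1.1). The guarantee must hold for all admissible $f$ and all starting points with $\|g(x_0)\|\le\sigma$.

**Corollary 4.2.** *Let $\kappa\ge4$ and $\ell\ge2$.*

(a) *If $\ell\le n$ or $\ell\ge n\ln^3(3n)$, then*

$$\frac{c\,\ell}{\ln(2+\ell/n)}\le T(n,\kappa,\ell)\le\frac{C_\kappa\,\ell}{\ln(2+\ell/n)},$$

*where $C_\kappa$ depends only on $\kappa$. In the remaining range, the same bounds hold with an extra factor $\ln\ln(16n)$ on the right.*

(b) *If $\ell/\ln\ell\ge n^{11}\ln^5(3n\kappa)$, then $T(n,\kappa,\ell)$ lies between two absolute constant multiples of $\ell/\ln\ell$.*

*Proof.* Theorem 4.1 gives $T\ge(N+1)/2$, and hence both lower bounds. Theorem 2.4 completes (b).

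For (a), put $t=\ell/n$. If $t<\ln^3(3n)$, use the bound $K\le\lceil\kappa\ell\rceil$ of Theorem 2.3. In this case $\ln(2+t)\le C\ln\ln(16n)$, and $\ln(2+t)\le\ln3$ when $t\le1$.

If $t\ge\ln^3(3n)$, then $\Lambda\le C_\kappa t^{1/3}$, so $P\le C_\kappa nt^{2/3}$. Taking $u=2+t^{1/6}$ in (2.6) gives $\mathbb EK\le C_\kappa\ell/\ln(2+t)$. □

## 5. Conclusion

For strongly convex functions with Lipschitz gradient, a Gaussian tilt is enough for explicit superlinear rates, without continuity of the Hessian. For a fixed condition number $\kappa\ge4$, the change from linear to superlinear convergence takes place after about $n$ evaluations, up to logarithmic factors, and no method can guarantee it earlier. For arbitrary condition numbers, the expected cost is $O(\ell/\ln\ell)$ plus a polynomial in $n$ and $\ln\kappa$.

Two questions are left open. The first is whether the factor $\ln\ln(16n)$ in Corollary 4.2(a) can be removed. The second is whether one method can combine the nearly linear dependence on $n$ in Theorem 2.3 with the polylogarithmic dependence on $\kappa$ in Theorem 2.4.
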